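# ON THE LINEARIZATION OF SEMIGROUPS GENERATED BY CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\phi$ be a proper l.s.c. convex function on a separable Hilbert space. Consider solutions of $u'+\partial\phi(u)\ni0$ whose initial values are a Lipschitz function of finitely many parameters. Suppose that on a time interval their derivative with respect to the parameters has constant rank, and that $\phi$ is sharp in the directions orthogonal to its range. We show, for almost every parameter, that Kato's generalized second derivative then exists at almost every time and linearizes the equation, up to a singular term of rank one. In $\mathbb R^n$ the hypotheses hold automatically until the derivative of the semigroup becomes singular, and up to that time we compute the singular term from the distributional Hessian. Without sharpness the conclusion fails.

## 1. Introduction

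Throughout, $H$ is a separable real Hilbert space and $\phi:H\to(-\infty,+\infty]$ is proper, lower semicontinuous (l.s.c.) and convex. The equation
$$u'(t)+\partial\phi(u(t))\ni0 \tag{1.1}$$
generates a semigroup $S(t)$ of contractions on $\overline{D(\phi)}$. Extending a theorem of Rockafellar [15], Kato [11] constructed a positive self-adjoint second derivative $Q_{x,y}$, possibly multi-valued, at a dense set of points of the graph $G(\partial\phi)$. It is natural to ask whether this operator linearizes the semigroup, that is, whether derivatives of solutions with respect to their initial values satisfy
$$v'(t)+Q_{u(t),-u'(t)}\,v(t)\ni0. \tag{1.2}$$

There are two obstacles. An orbit may cross a corner of $\phi$ in an instant, which (1.2) does not register. More seriously, orbits may merge and then travel in a set of lower dimension. Neither a density theorem nor an almost everywhere theorem says that $Q$ exists on such a set.

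We prove that $Q$ does exist along almost every orbit, and that (1.2) holds with a correction of rank one, on every interval where the orbits of a finite-parameter family have constant rank and are held together by corners of $\phi$. No smoothness is assumed, either of $\phi$ or of the set in which the orbits slide. We also show that the condition on corners cannot be omitted, even if $Q$ exists at every time. The closest earlier result is that of Bianchini and De Nitti [4] on nearly incompressible flows; see Remark 6.1.

## 2. Preliminaries

For $(x,y)\in G(\partial\phi)$ and $\varepsilon>0$ put
$$\Delta_{x,y,\varepsilon}(h):=\varepsilon^{-2}\big(\phi(x+\varepsilon h)-\phi(x)-\varepsilon\langle y,h\rangle\big).$$
We call $\phi$ *twice differentiable at* $(x,y)$ if these functions converge in the sense of Mosco to a function whose subdifferential $Q_{x,y}$ is linear. Then $Q=Q_{x,y}$ is positive self-adjoint, and $Qh=Q^0h+D(Q)^\perp$, where $Q^0$ is the minimal section. The following consequence of Attouch's theorem [3] is established in [11, §4].

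(A) If the sets $\varepsilon^{-1}[G(\partial\phi)-(x,y)]$ converge as $\varepsilon\downarrow0$ to a linear maximal monotone graph $L$, then $\phi$ is twice differentiable at $(x,y)$ and $G(Q_{x,y})=L$.

It is enough that $L$ lie in the lower limit of these sets. Indeed, every point of the upper limit is then monotonically related to $L$, and hence belongs to $L$.

We recall some facts from [7]. For a solution $u$ and $t>0$, let $y(t)$ be the element of least norm in $\partial\phi(u(t))$. The right derivative of $u$ is $-y$, the speed $|y|$ is nonincreasing, and $(\phi\circ u)'=-|y|^2$ a.e. For $t\ge a>0$ the speed is bounded uniformly over bounded sets of initial values. Any two solutions satisfy
$$\int_a^b\langle y-\tilde y,u-\tilde u\rangle\,dt\le\tfrac12|u(a)-\tilde u(a)|^2. \tag{2.1}$$

We also need three facts about $H$-valued functions on open subsets of Euclidean space.

(B1) A BV function is approximately differentiable a.e., and its approximate derivative is the density of the absolutely continuous part of its derivative [2, Theorem 3.83].

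(B2) The polar of the singular part of its derivative has rank one (Alberti [1]).

(B3) If $g(t,p)$ is integrable and $\partial_tg$ is a finite measure, then $g(\cdot,p)$ is BV for a.e. $p$. Moreover $\partial_tg$ and its absolutely continuous and singular parts are the integrals over $p$ of those of $g(\cdot,p)$; cf. [2, §3.11].

The usual proofs of (B1) and (B3) do not depend on the dimension of the target. For (B2), apply Alberti's theorem to each pair of coordinates, since having rank at most one means that all $2\times2$ minors vanish.

BV functions of one variable are taken right-continuous. We write $(\xi\otimes l)k=\langle l,k\rangle\xi$.

## 3. Main results

Let $\iota:\mathbb R^m\to\overline{D(\phi)}$ be Lipschitz and put
$$U(t,p):=S(t)\iota(p),\qquad V(t,p):=D_pU(t,p).$$
The map $U$ is locally Lipschitz for $t>0$, so it is differentiable a.e. For fixed $p$ we write $u(t),y(t),V(t)$, and denote the range of $V(t)$ by $Y(t)$. Since $|V(t)k|$ is nonincreasing, the kernel of $V(t)$ increases with $t$. In particular the rank changes at most $m$ times.

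We say that an open interval $I\subset(0,\infty)$ is *regular for* $p$ if $\dim Y(t)$ is a.e. constant on $I$, and on each compact subinterval there is $c>0$ such that, for a.e. $t$,
$$y(t)+\nu\in\partial\phi(u(t))\quad\text{whenever }\nu\perp Y(t),\ |\nu|\le c. \tag{S}$$
This is the *sharpness* condition. It is void when $Y(t)=H$.

**Theorem 1.** *For a.e. $p\in\mathbb R^m$, assertions* (i)–(iii) *hold on every interval $I$ that is regular for $p$.*

(i) *$V$ agrees a.e. on $I$ with a function of locally bounded variation, and $u'=Vk_0$ a.e. for a fixed $k_0\in\mathbb R^m$.*

(ii) *For a.e. $t\in I$, $\phi$ is twice differentiable at $(u(t),y(t))$. Its second derivative $Q(t)$ has domain $Y(t)$, and*
$$V'(t)k+Q(t)V(t)k\ni0\qquad(k\in\mathbb R^m).$$

(iii) *There are Borel unit vectors $\xi(t)$ and a $\sigma$-finite singular measure $\kappa\ge0$ on $I$, with atoms of mass at most $2$, such that for every $v=Vk$ the measure*
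$$dv+Q^0(t)v\,dt+\langle\xi(t),v(t-)\rangle\,\xi(t)\,d\kappa \tag{3.1}$$
*has no atoms and has polar orthogonal to $Y(t)$.*

*Furthermore, for a.e. $p$ the following holds without any regularity assumption.*

(iv) *If the speed jumps at a time $t_0>0$ at which $u'$ and $V$ have one-sided essential limits $u'_\pm$ and $V_\pm$, then*
$$V_+=\Big(I-\frac{j\otimes j}{\langle j,u'_-\rangle}\Big)V_-,\qquad j:=u'_--u'_+ .$$

The coefficients in (3.1) determine $v$ from its value at an earlier time. Indeed, any BV solution with $v(t)\in Y(t)$ satisfies $d|v|^2\le0$, and the problem is linear. Assertion (iv) connects successive regular intervals across an impact.

**Remark.** Let $\phi=\psi+I_C$, where $\psi$ is a $C^1$ convex function on $\mathbb R^n$ and $I_C$ is the indicator of an arbitrary convex body. Then $y=\nabla\psi(u)+\mathbf n$, where the reaction $\mathbf n(t)$ is an outer normal to $C$. All orbits stay in $C$, so $Y(t)\perp\mathbf n(t)$. Hence every interval on which the rank is $n-1$ and $|\mathbf n|$ is bounded away from zero is regular. Thus Theorem 1 covers sliding on any convex surface, and in that case $Q(t)$ is multi-valued.

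Next let $H=\mathbb R^n$, suppose that $\Omega:=\operatorname{int}D(\phi)\neq\emptyset$, and let $\iota$ be the projection onto $\overline\Omega$. For $x\in\Omega$, let $\tau(x)$ be the supremum of the times at which $V(t,x)=DS(t)(x)$ exists and is invertible. For a.e. $x$ the interval $(0,\tau(x))$ is regular.

Write the distributional Hessian on $\Omega$ as $D^2\phi=A\mu$, where $\mu$ is its trace and $A(z)\ge0$ has trace one. Let $T(x)$ be the supremum of the times $t$ for which $x$ is the only point of $\Omega$ sent to $S(t)x$. The map $\Phi(t,x):=(t,S(t)x)$ is injective on the Borel set $\Gamma:=\{0<t<T(x)\}$.

**Theorem 2.** *In this setting $\Phi(\Gamma)\subset(0,\infty)\times\Omega$, and there are measures $m_x$ on $(0,T(x))$, of mass at most one, such that*
$$(dt\otimes\mu)(\Phi(F))=\int_\Omega m_x\{t:(t,x)\in F\}\,dx \tag{3.2}$$
*for all Borel sets $F\subset\Gamma$. For a.e. $x\in\Omega$,*
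$$\tau(x)=\sup\{t<T(x):m_x((0,t])<1\}>0,$$
*and on $[0,\tau(x))$ the derivative $V(\cdot,x)$ agrees a.e. with the unique solution of*
$$dV=-A(u(t))\,V(t-)\,\frac{dm_x(t)}{1-m_x((0,t))},\qquad V(0)=I. \tag{3.3}$$

In particular, if $\phi\in W^{2,1}_{\rm loc}(\Omega)$, then (1.2) needs no correction before time $\tau(x)$.

Finally, constant rank alone does not suffice in Theorem 1.

**Theorem 3.** *For $H=\mathbb R^2$ and for $H=\ell^2$ there are a Lipschitz convex function $\phi$, a nonempty open set $O$, and a linear function $\theta$, positive on $O$, with the following properties. For $x\in O$ and $t\in I_x:=(\theta(x),\theta(x)+1)$, the map $S(t)$ is Fréchet differentiable at $x$, with derivative of rank one. Moreover:*

(i) *If $H=\mathbb R^2$, then $t\mapsto DS(t)(x)$ is nowhere differentiable on $I_x$, and so has unbounded variation on every subinterval.*

(ii) *If $H=\ell^2$, then for every $t\in I_x$ the function $\phi$ is twice differentiable at $(u(t),y(t))$ with $Q(t)=0$, and yet $\|DS(t)(x)\|=\frac12e^{\theta(x)-t}$.*

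## 4. Proof of Theorem 1

Fix rationals $0<a<b$ and integers $r\ge0$, $N\ge1$. Put $c=1/N$. Let $\Lambda\ge1$ be a Lipschitz constant of $\iota$, and let $M$ bound $|y(t,p)|$ for $t\ge a$, $|p|\le N$. Denote by $E$ the set of $p$ with $|p|\le N$ that have the following two properties.

(E1) For a.e. $t\in(a,b)$, $\dim Y(t)=r$ and (S) holds.

(E2) There is an $r$-dimensional subspace of $\mathbb R^m$, with closed unit ball $B$, such that
$$|U(b,p+\varepsilon k)-U(b,p+\varepsilon k')|\ge c\varepsilon\big(|k-k'|-\tfrac18\big)\qquad(k,k'\in B,\ 0<\varepsilon\le c).$$

For a.e. $p$ the derivative $V(b,p)$ exists for every rational $b$. If its rank is $r$, then (E2) holds for large $N$. There are countably many choices of $(a,b,r,N)$, so it suffices to prove (i)–(iii) on $(a,b)$ for a.e. $p\in E$.

Let $P(t)$ be the orthogonal projection onto $Y(t)$. Because $y(t)$ has least norm in $\partial\phi(u(t))$, condition (S) gives
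$$y(t)\in Y(t). \tag{4.1}$$

The main step is to improve the weak estimate (2.1) to a Lipschitz estimate for velocities. We do this by surrounding the given orbit with finitely many others.

**Lemma 4.1.** *Let $p\in E$ and $a<b'\le b$. Let $\tilde u$ be a solution on $[a,b']$ with $|\tilde y|\le M$ that satisfies* (S) *for a measurable family of $r$-dimensional subspaces, with projections $\tilde P(t)$. If $|\tilde u(a)-u(a)|\le\delta$, then*
$$\int_a^{b'}\big(|\tilde y-y|+\|\tilde P-P\|\big)\,dt\le C\delta ,$$
*where $C$ depends only on $a,b,r,N,\Lambda,M$.*

**Proof.** If $r=0$, the integrand vanishes by (4.1). Otherwise put $\varepsilon=16\delta/c$. The integrand is bounded, so we may assume $0<\varepsilon\le c$. Set
$$w(t,k):=\varepsilon^{-1}\big(U(t,p+\varepsilon k)-u(t)\big),\qquad k\in B .$$
By the contraction property and (E2), for $t\le b$,
$$c\big(|k-k'|-\tfrac18\big)\le|w(t,k)-w(t,k')|\le\Lambda|k-k'| . \tag{4.2}$$

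Choose a $c/(32\Lambda)$-net $\{k_i\}$ in $B$ whose cardinality depends only on $r,c,\Lambda$, and put $u_i=U(\cdot,p+\varepsilon k_i)$. Let $d(t)$ be the sum of the nonnegative integrands in (2.1) over all pairs taken from $u,\tilde u,u_1,u_2,\dots$. Then
$$\int_a^{b'}d(t)\,dt\le C\varepsilon^2. \tag{4.3}$$
The times at which $d(t)>c^2\varepsilon/32$ therefore have measure at most $C\varepsilon$, and they contribute at most $C\varepsilon$ to the integral. Fix any other time at which both sharpness conditions hold. By (4.3), it suffices to bound the integrand there by $Cd/\varepsilon$.

Apply monotonicity to the subgradients $y+\nu$ and $\tilde y+\tilde\nu$ supplied by (S). This gives
$$|(I-P)(u_i-u)|,\quad|(I-P)(\tilde u-u)|,\quad|(I-\tilde P)(u_i-\tilde u)|\ \le\ d/c. \tag{4.4}$$
Hence $|(I-P)w(t,k_i)|\le c/32$, and $|(I-P)w(t,k)|\le c/16$ for all $k\in B$. By (4.2), the continuous map $f:=Pw(t,\cdot):B\to Y(t)$ satisfies $f(0)=0$ and
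$$|f(k)-f(k')|\ge c\big(|k-k'|-\tfrac14\big).$$
On $\partial B$, the homotopy
$$f\Big(\frac{k}{1+s}\Big)-f\Big(\frac{-sk}{1+s}\Big),\qquad0\le s\le1,$$
has norm at least $3c/4$ and joins $f$ to an odd map. Since $\dim Y(t)=r$, Borsuk's theorem shows that $f(B)$ contains the closed ball of radius $c/2$ in $Y(t)$.

Put $z_i=(u_i-\tilde u)/\varepsilon$. It follows that for each unit vector $e\in Y(t)$ there is an $i$ with
$$\Big|z_i-\frac c2e\Big|\le\frac c{32}+\frac c{32}+\frac c{16}=\frac c8 . \tag{4.5}$$

The projections have the same finite rank, so $\|\tilde P-P\|=\|(I-\tilde P)P\|$. Choose a unit vector $e\in Y(t)$ at which the latter norm is attained, and choose $i$ by (4.5). Using (4.4), we get
$$\tfrac38c\,\|\tilde P-P\|\le|(I-\tilde P)Pz_i|\le\frac{3d}{c\varepsilon}.$$

Now put $\eta=\tilde y-y$. By (4.1) for both solutions,
$$|(I-P)\eta|=|(I-P)\tilde P\tilde y|\le M\|\tilde P-P\|\le Cd/\varepsilon .$$
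To estimate $P\eta$, observe that $\eta$ is a subgradient at $\tilde u$ of the nonnegative function $g(z)=\phi(z)-\phi(u)-\langle y,z-u\rangle$. Thus, for every $i$,
$$\varepsilon\langle\eta,z_i\rangle\le g(u_i)\le\langle y_i-y,u_i-u\rangle\le d .$$
If $P\eta\ne0$, apply (4.5) with $e=P\eta/|P\eta|$ to obtain
$$\frac c2|P\eta|-\frac c8|\eta|\le\frac d\varepsilon .$$
Together with the bound on $(I-P)\eta$, this yields $|\eta|\le Cd/\varepsilon$. □

The next lemma explains why the singular term is self-adjoint.

**Lemma 4.2.** *Let $W$ be a linear map from a Euclidean space into $H$, let $|\xi|=1$, and let $l$ be a vector in the domain of $W$.*

(i) *If $\langle\xi,Wk\rangle\langle l,k\rangle\ge0$ for all $k$, then either $W^*\xi=0$ or $l=\beta W^*\xi$ with $\beta\ge0$.*

(ii) *If $|Wk-\langle l,k\rangle\xi|\le|Wk|$ for all $k$, then $l=\alpha W^*\xi$ with $0\le\alpha\le2$.*

**Proof.** Two nonzero linear functionals with nonnegative product are positive multiples of each other, which gives (i). The hypothesis of (ii) reads $\langle l,k\rangle^2\le2\langle W^*\xi,k\rangle\langle l,k\rangle$. So $l$ vanishes on $(W^*\xi)^\perp$, and the bounds on $\alpha$ follow. □

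**Proof of Theorem 1.** (i) Apply Lemma 4.1 first to $\tilde u=U(\cdot,\tilde p)$ with $\tilde p\in E$. It shows that $p\mapsto y(\cdot,p)$ and $p\mapsto P(\cdot,p)$ are Lipschitz on $E$, with values in $L^1(a,b)$. Here we may use the Hilbert–Schmidt norm for $P$, since the rank is fixed. Apply the lemma next to $\tilde u=u(\cdot+s)$. It gives
$$\int_a^{b-s}|y(t+s,p)-y(t,p)|\,dt\le Cs,$$
so the variation of $y(\cdot,p)$ is bounded uniformly for $p\in E$.

These properties pass to the closure $\overline E$. Since $G(\partial\phi)$ is closed, so does sharpness. We thus obtain jointly measurable projections $P(t,p)$ such that, a.e. on $(a,b)\times\overline E$,
$$y(t,p)+(I-P(t,p))\nu\in\partial\phi(U(t,p))\qquad(|\nu|\le c). \tag{4.6}$$

Extend $p\mapsto y(\cdot,p)$ from $\overline E$ to $\mathbb R^m$ by a Whitney partition of unity. The extension $\hat y$ is Lipschitz into $L^1(a,b;H)$, and its values are convex combinations of the original ones. Consequently $|\hat y|\le M$, and $\hat y$ is BV on bounded open subsets of $(a,b)\times\mathbb R^m$. The map
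$$\hat U(t,p):=U(a,p)-\int_a^t\hat y(s,p)\,ds$$
is Lipschitz and equals $U$ on $(a,b)\times\overline E$. Therefore $\hat V:=D_p\hat U$ equals $V$ a.e. on that set, and
$$\partial_t\hat V=-D_p\hat y. \tag{4.7}$$
By (B3), $V(\cdot,p)$ is BV for a.e. $p\in\overline E$.

Comparing $u$ with $U(\cdot+\varepsilon s,p+\varepsilon k)$ shows that $|su'(t)+V(t)k|$ is nonincreasing over the times at which $U$ is differentiable. For $p\in E$, the map $(s,k)\mapsto su'(t)+V(t)k$ has rank $r$ for a.e. $t$, by (4.1). Its kernel is therefore independent of $t$, and contains a vector $(-1,k_0)$. This proves (i).

(ii) Choose $(t,p)$, with $p\in E$, such that:

- $(t,p)$ is a density point of $(a,b)\times\overline E$;
- $U$ is differentiable and $P$ is approximately continuous there;
- $\hat y$ is approximately differentiable there, with derivative $-V'(t)$ in $p$.

By (B1), (B3) and (4.7), these conditions exclude only a null set.

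Let $k\in\mathbb R^m$ and $\nu\perp Y(t)$. The approximate limits above are ordinary limits along a set of density one at $(t,p)$, on which we may assume that (4.6) holds and $\hat y=y$. Such a set contains, for all small $\varepsilon$, points
$$q_\varepsilon=(t,p+\varepsilon k)+o(\varepsilon).$$
The pairs
$$\big(U(q_\varepsilon),\ y(q_\varepsilon)+\varepsilon(I-P(q_\varepsilon))\nu\big)$$
belong to $G(\partial\phi)$. Hence the lower limit of $\varepsilon^{-1}[G(\partial\phi)-(u(t),y(t))]$ contains the linear space
$$L:=\{(V(t)k,\,-V'(t)k+\nu):k\in\mathbb R^m,\ \nu\perp Y(t)\}.$$
In particular, $L$ is monotone.

To see that it is maximal, let $(h,g)$ be monotonically related to $L$. Testing with the pairs $(0,\nu)$ gives $h\in Y(t)$, so there is $(h,g_0)\in L$. Testing with $(h,g_0)+s(h',g')$, where $(h',g')\in L$ and $s\to0\pm$, gives $g-g_0\perp Y(t)$. Thus $(h,g)\in L$. Now (A) yields (ii).

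(iii) By (4.7), (B2) and (B3), for a.e. $p\in E$ the singular part of $dV$ has the form $-\xi\otimes l\,d\lambda$, where $\lambda\ge0$ is singular and $|\xi|=|l|=1$.

Each $|Vk|^2$ is nonincreasing. So Lemma 4.2(i) applies with $W=V(t)$ at $\lambda$-a.e. continuity point, and Lemma 4.2(ii) applies with $W=V(t-)$ at each jump. On the set where $V(t-)^*\xi\ne0$, which contains all jumps, the singular part is therefore $-(\xi\otimes\xi)V(t-)\,d\kappa$ with $\kappa$ as stated. On the complementary set, $\xi\perp Y(t)$. Finally, (ii) gives $v'+Q^0v\perp Y(t)$ a.e. This proves (iii).

(iv) Fix $N$ and rationals $0<\rho<\rho'$. Consider those $p$, with $|p|\le N$, for which there is $\theta(p)\ge1/N$ such that the speed is at least $\rho'$ before $\theta(p)$ and at most $\rho$ after it. If $p,\tilde p$ are two such parameters, then between $\theta(p)$ and $\theta(\tilde p)$ the function $\phi(u)-\phi(\tilde u)$ changes monotonically at a rate at least $\rho'^2-\rho^2$. On the other hand, the subgradient inequality gives
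$$|\phi(u)-\phi(\tilde u)|\le C|p-\tilde p|\qquad(t\ge1/N).$$
So $\theta$ is Lipschitz. Extend it to a Lipschitz function $\theta\ge1/N$ on $\mathbb R^m$.

The maps
$$p\mapsto\delta^{-1}\int_0^\delta U(\theta(p)\pm s,p)\,ds$$
are locally equi-Lipschitz and have the same limit as $\delta\downarrow0$. Their derivatives therefore have the same weak limit. Consequently, a.e. on the set where the one-sided limits exist,
$$V_++u'_+\otimes\nabla\theta=V_-+u'_-\otimes\nabla\theta .$$
Thus the jump of the full derivative $(u',V)$ has range $\mathbb Rj$. Lemma 4.2(ii) gives
$$(u'_+,V_+)=(I-\alpha\,\xi\otimes\xi)(u'_-,V_-),\qquad\xi=j/|j| .$$
The first column shows that $\alpha=|j|^2/\langle j,u'_-\rangle$. Countably many choices of $N,\rho,\rho'$ account for all jumps of the speed. □

## 5. Proof of Theorem 2

Let $S_\lambda(t)$ be the flow generated by the Yosida approximation of $\partial\phi$. These maps are orientation preserving bi-Lipschitz homeomorphisms of $\mathbb R^n$, and $S_\lambda(t)x\to S(t)x$ locally uniformly on $[0,\infty)\times\overline\Omega$; see [7].

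**Lemma 5.1.** *Let $t>0$ and $z=S(t)x$, and suppose that $x$ is an isolated point of $\Omega\cap S(t)^{-1}(z)$. Then $x$ is the only point of this set, and $z\in\Omega$. Moreover, $\Phi((0,\infty)\times B)$ is a neighborhood of $(t,z)$ for every ball $B\subset\Omega$ centered at $x$.*

**Proof.** Take $B$ closed and so small that $z\notin S(t)(\partial B)$. There is an open ball $B'$ about $z$ such that, for $s$ near $t$ and small $\lambda$, the ball $B'$ contains $S_\lambda(s)x$ and misses $S_\lambda(s)(\partial B)$. By connectedness, $B'\subset S_\lambda(s)B$. Letting $\lambda\to0$ gives $B'\subset S(s)B\subset\overline\Omega$. This proves the last two assertions.

If $S(t)x'=z$, then $S_\lambda(t)x'\in B'$ for small $\lambda$, and so $x'\in B$. Since $B$ can be arbitrarily small, $x'=x$. □

In particular, $\tau\le T$ and $\Phi(\Gamma)\subset(0,\infty)\times\Omega$.

By weak continuity of Jacobians, $\det V\ge0$ a.e. Also $\det V$ is nonincreasing in $t$, because $V^*V$ is. Let $J(t,x)$ be its right-continuous version. Weak continuity as $t\downarrow0$ gives $J(0,x)=1$ a.e. Hence, for a.e. $x$, we have $\tau(x)>0$, and $J(t,x)>0$ exactly when $t<\tau(x)$.

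Lemma 5.1 shows that $S(t)$ has multiplicity one at points of invertible derivative. So the area formula reads
$$\int_Bg(S(t)x)\,J(t,x)\,dx=\int_{S(t)B}g(z)\,dz \tag{5.1}$$
for a.e. $t$, all closed balls $B\subset\Omega$, and all Borel functions $g\ge0$.

**Lemma 5.2.** *Formula* (3.2) *holds with $m_x=-dJ(\cdot,x)$ on $(0,T(x))$.*

**Proof.** Let $B\subset\Omega$ be a closed ball, and let $O_B$ be the interior of $\Phi((0,\infty)\times B)$. For $\chi\in C_c^\infty(O_B)$, integration by parts along the orbits and (5.1) give
$$\begin{aligned}
\int_B\int\chi(t,u(t))\,(-dJ)\,dx&=\int_B\int(\partial_t\chi-\langle\nabla\chi,y\rangle)\,J\,dt\,dx\\
&=\iint(\partial_t\chi-\langle\nabla\chi,\nabla\phi\rangle)\,dz\,dt=\iint\chi\,d\mu\,dt .
\end{aligned}$$
Thus, on $O_B$, the image under $\Phi$ of the measure $(-dJ)\,dx$ on $(0,\infty)\times B$ equals $dt\otimes\mu$.

If $F\subset\Gamma\cap((0,\infty)\times\operatorname{int}B)$, then $\Phi^{-1}(\Phi(F))=F$, and $\Phi(F)\subset O_B$ by Lemma 5.1. This gives (3.2) for such $F$. The general case follows by countable additivity. □

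**Proof of Theorem 2.** It remains to prove (3.3). Since $Y(t)=\mathbb R^n$ on $(0,\tau(x))$, Theorem 1 gives
$$dV=-dK\,V(t-),\qquad dK:=Q(t)\,dt+\xi\otimes\xi\,d\kappa .$$
The chain rule for the determinant, together with the fact that jumps have rank one, yields
$$dm_x=J(t-)\,d(\operatorname{tr}K).$$
In particular, $K$ is finite near $t=0$ and $V(0+)$ exists. As $DS(t)\rightharpoonup I$ for $t\downarrow0$, we have $V(0+)=I$ a.e. We therefore only need to show that
$$dK=A(u(t))\,d(\operatorname{tr}K). \tag{5.2}$$

By (B2), there is a Lebesgue null Borel set $Z$ that carries the singular part of $\mu$ and on which $A$ is a projection of rank one. By (5.1), for a.e. $(t,x)$ with $t<\tau(x)$, the point $u(t)$ lies outside $Z$ and $\phi$ has a second-order Taylor expansion there, whose Hessian is the density of $D^2\phi$. This Hessian is $Q(t)$. Hence (5.2) holds for the absolutely continuous parts.

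Since $\Phi$ is locally Lipschitz, (3.2) shows that $dm_x\,dx$ is absolutely continuous on $\{u(t)\notin Z\}$. So $\kappa$ is carried by $\{u(t)\in Z\}$. We must prove that $\xi(t)$ spans the range of $A(u(t))$ there.

Fix $b,\delta>0$ and a compact set $C\subset\Omega$. Let $E$ be the set of $x$ with $J(b,x)\ge\delta$ whose orbits stay in $C$ during $[0,b]$. Let $B$ be the unit ball of $\mathbb R^n$, and put
$$w_\varepsilon=\varepsilon^{-1}\big(S(t)(x+\varepsilon h)-S(t)x\big),\qquad h\in B .$$
Note that $|w_\varepsilon|\le1$. Given a smooth matrix field $R$, apply (5.1) first in the variable $x+\varepsilon h$ and then in $x$. We obtain
$$\int_E\int_{\{h\in B:\,x+\varepsilon h\in E\}}\int_0^b|R(u)w_\varepsilon'|\,dt\,dh\,dx\le\frac b{\delta^2}\int_B\int_C\frac{|R(z)(\nabla\phi(z+\varepsilon k)-\nabla\phi(z))|}{\varepsilon}\,dz\,dk .$$

The difference quotient on the right is an average of translates of the measure $Ak\,\mu$ by vectors of length at most $\varepsilon$. On the left, choose a sequence $\varepsilon\to0$ along which $x+\varepsilon h\in E$ eventually, for a.e. $(x,h)\in E\times B$. For these pairs, $R(u)w_\varepsilon'\to R(u)\,d(Vh)$ as distributions in $t$. Lower semicontinuity of the total variation and Fatou's lemma give
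$$\int_E\int_B|R(u)\,d(Vh)|\big((0,b)\big)\,dh\,dx\le\frac{b\,|B|}{\delta^2}\int_C\|RA\|\,d\mu . \tag{5.3}$$

The choice $R=I$ shows that the measures involved are finite. By approximation, (5.3) then holds for every bounded Borel $R$. Take $R=1_Z(I-A)$, for which the right side vanishes. It follows that $(I-A(u))\,dV=0$ on $\{u(t)\in Z\}$, which completes the proof of (5.2) on $(0,b)$ for a.e. $x\in E$.

Countably many choices of $b,\delta,C$ exhaust $\{t<\tau(x)\}$. Uniqueness in (3.3) is standard for a linear Stieltjes equation with locally finite coefficient. □

**Remark 5.1.** A Lipschitz map of $\mathbb R^n$ sends null sets and its critical set to null sets. Hence, for each $b>0$, almost every point of $S(b)\Omega$ is reached by an orbit along which (3.3) holds on all of $[0,b)$.

## 6. Proof of Theorem 3

Let $\omega:[0,1]\to H$ satisfy
$$|\omega|=1,\qquad|\omega(t)-\omega(s)|^2\le|t-s|/9 .$$
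Put $e=\omega(0)$, and define
$$\gamma(t)=\int_0^t\exp(-r)\,\omega(r)\,dr,\qquad\ell_t(z)=-\int_0^t|\gamma'(r)|^2dr-\langle\gamma'(t),z-\gamma(t)\rangle .$$
A direct computation gives
$$\begin{aligned}
\ell_t(\gamma(t))-\ell_s(\gamma(t))&=\int_t^s\exp(-r-s)\Big(\exp(s-r)-1+\tfrac12|\omega(r)-\omega(s)|^2\Big)dr\\
&\ge c_0(t-s)^2
\end{aligned}\tag{6.1}$$
for some $c_0>0$. Indeed, the bracket is at least $s-r$ when $r\le s$, and at most $-\frac49(r-s)$ when $r\ge s$. Now set
$$F(z)=-2\langle z,e\rangle+|z-\langle z,e\rangle e|,\qquad\phi=\max\Big(F,\ \max_{0\le s\le1}\ell_s\Big).$$

We have $F(\omega(t))\le-14/9$. Since $F$ is sublinear, $F(\gamma(t))<\ell_t(\gamma(t))$ for $t>0$. Together with (6.1), this shows that $-\gamma'(t)\in\partial\phi(\gamma(t))$. So $\gamma$ is the orbit starting at $0$.

On the half-space $\langle z,e\rangle<0$ we have $\ell_s(z)\le|z|\le F(z)$, and hence $\phi=F$ there. Put
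$$\theta(x)=-\tfrac12\langle x,e\rangle,\qquad O=\{x:|x-\langle x,e\rangle e|<\theta(x)\}.$$
An orbit starting at $x\in O$ moves with speed $2$ in the direction $e$, and approaches the axis $\mathbb Re$ with speed $1$ until it reaches it. It arrives at $0$ at time $\theta(x)$. Therefore, for $t\in I_x$,
$$S(t)x=\gamma(t-\theta(x)),\qquad DS(t)(x)=\tfrac12\,\gamma'(t-\theta(x))\otimes e . \tag{6.2}$$

For (i), take $\omega=(\cos g,\sin g)$, where $g$ is a small multiple of a nowhere differentiable, $\frac12$-Hölder Weierstrass function.

For (ii), regard complex $\ell^2$ as a real Hilbert space and take
$$\omega(t)=\big(\alpha_j\exp(ijt)\big)_{j\ge0},\qquad\alpha_j^2=\frac1{40j^3}\ \ (j\ge1),\qquad\sum_{j\ge0}\alpha_j^2=1 .$$
Then $|\omega(t)-\omega(s)|^2\le2|t-s|\sum j\alpha_j^2\le|t-s|/9$, whereas $\sum j^2\alpha_j^2=\infty$.

Fix $t\in(0,1)$. For finitely supported $h$, the function $f_h(s)=\langle\gamma'(s),h\rangle$ is smooth. The linear functional $h\mapsto f_h'(t)$ is unbounded, so its kernel is dense in $H$. For $h$ in this kernel, (6.1) gives
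$$\ell_s(\gamma(t)+\varepsilon h)-\ell_t(\gamma(t)+\varepsilon h)\le(-c_0+\varepsilon C_h)(s-t)^2\qquad(0\le s\le1).$$
Also $F<\ell_t$ near $\gamma(t)$. Thus $\Delta_{\gamma(t),-\gamma'(t),\varepsilon}(h)=0$ for all small $\varepsilon$.

The quotients are nonnegative and eventually vanish at each point of a dense set. They therefore converge to $0$ in the sense of Mosco. Hence $Q=0$ along $\gamma$, and (6.2) gives the stated norm. □

**Remark 6.1.** (1) Linearization of flows of Sobolev vector fields goes back to Le Bris and Lions [12]. Bianchini and De Nitti [4] proved differentiability in measure for nearly incompressible BV fields on $\mathbb R^n$. Their linearized equation has as its coefficient the disintegration of the derivative of the field along the orbits, divided by the Jacobian. The form of (3.3) is due to them.

The field $-\nabla\phi$ need not be nearly incompressible, so Theorem 2 is not a case of their theorem. Theorem 1 also applies after the Jacobian has vanished, when orbits move in a null set and $Q$ is multi-valued. Jacobians of monotone and one-sided Lipschitz flows are studied in [5, 6, 14], and Lemma 5.2 is a form of Liouville's formula for such flows.

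(2) Condition (S) is a uniform version of the sharpness and nondegeneracy conditions in Lewis's theory of partly smooth functions [13]. That theory assumes a $C^2$ manifold on which $\phi$ is $C^2$; here the necessary regularity is derived from the flow. For parabolic obstacle problems, directional derivatives of solutions were studied by Christof [8] using the special structure of those problems. Wang [16] recently proved dense second-order Gâteaux differentiability of continuous convex functions on separable Hilbert spaces. Like [11], that result does not place the points of differentiability on orbits.

(3) Realizing a given curve as a convex gradient trajectory by convex extension is an idea used by Durand-Cartagena and Lemenant [9]. Assertion (iv) of Theorem 1 is the convex form of the classical jump relation at a smooth switching surface [10], with no such surface assumed.

**Remark 6.2.** Since $u'$ is one of the solutions $v$, both $\xi\otimes\xi$ and $\kappa$ can be read from the singular part of $du'$ on the set where $\langle\xi,u'(t-)\rangle\ne0$. In the case of full rank, Theorem 2 identifies them on the remaining set as well. We have not obtained a corresponding formula for that set in lower rank. Also, (S) forces $\partial\phi(u(t))$ to have finite codimension, and we make no assertion about derivatives of infinite rank.
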